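# The Cost of Swap Deviations in Continual Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Summary

Deviation regret asks how much a continual learner would gain by passing its policies through a map $\phi:\Pi\to\Pi$. We ask how long it takes to have low regret for *all* such maps on $K$ policies. In repeated games the time is polynomial in $K$ and $1/\varepsilon$. We show that in a history process with any fixed discount $\gamma\in(0,1)$ it is $K^{\Theta(\log(1/\varepsilon))}$. For long horizons, the answer also depends on whether the agent has private memory. Without it, constant regret can take exponentially many steps, and with it, polynomially many suffice. As a result, two agents that behave identically in every environment can have regrets near $0$ and near the maximum possible.

## Contributions

1. We determine, up to constants in the exponent, the time needed to control all deviations at a fixed discount.

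   **Context:** Elelimy et al. (2025) defined deviation regret for history processes and studied its estimation. The closest lower bound we know concerns swap regret in extensive-form games (Daskalakis et al., 2024). It relies on having exponentially many strategies, since time polynomial in their number and $1/\varepsilon$ always suffices there (Blum and Mansour, 2007). Our bounds are superpolynomial in the number of policies itself.

2. We prove an exponential separation between agents with and without private memory. For the latter, we determine the exponent up to a factor $O(\log K)$.

   **Context:** The two kinds of agent generate the same behaviours (Kuhn, 1953). Work on hindsight rationality in repeated games accordingly treats mixed and behavioural strategies as interchangeable (Morrill et al., 2021).

## 1 Introduction

"Whenever I did this, I should have done that" is the complaint that swap regret measures. In a repeated game, ruling out all such complaints costs little more than competing with the best fixed strategy. A swap can be evaluated one strategy at a time, so the $K^K$ swaps reduce to $K$ ordinary learning problems (Blum and Mansour, 2007).

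Elelimy et al. (2025) carry this style of evaluation over to a single stream of experience. They compare returns from the histories that the agent actually reaches, as Liu and Su (2020) do in finite MDPs. They allow any map on policies as a deviation, give constant maps as their main example, and leave the choice of deviation set open.

Their definition has a feature that constant maps hide. A deviation is composed with the *learning rule*, which keeps running in the altered future. A swap therefore rewrites a whole sequence of the agent's choices, and the environment can reward that sequence as a whole.

We ask what this feature costs. An agent would like to change policy rarely, so that swaps have few sequences to work with. We show that an environment can use one group of deviations to force frequent changes. A second group then turns those changes into a password that the agent cannot guess.

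## 2 Swap Deviations in History Processes

Actions and observations come from finite sets. An environment $e$ maps a history and an action to a distribution over observations. The reward $R_t\in[0,1]$ is a function of the latest action and observation. A policy maps a fixed representation $S(h)$ of the history $h$ to a distribution over actions, and $\Pi$ is a set of $K$ policies. We write $\tau=1/(1-\gamma)$ for the effective horizon.

**Definition 1.** A *public agent* is a learning rule $\sigma$ that maps each history to a distribution over $\Pi$, from which the next policy is drawn. A *private agent* may also use a record of its own earlier coin tosses and drawn policies. The environment sees only the history.

Public agents are the learning rules of Elelimy et al. Under a *deviation* $\phi:\Pi\to\Pi$, whenever the agent draws $\pi$, the action is sampled from $\phi(\pi)$. The history contains the action that was taken.

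Let $V_s$ be the expectation of $(1-\gamma)\sum_{t\ge s}\gamma^{t-s}R_t$. Let $V_s^\phi$ be the same expectation when $\phi$ is applied from step $s$ onward. The *deviation regret* is

$$\rho_T(\phi)=\frac1T\sum_{s=1}^T\big(V_s^\phi-V_s\big)\in[-1,1].$$

This is the expected infinite-horizon regret of Elelimy et al., multiplied by $1-\gamma$. Truncating returns after $H$ steps changes it by at most $\gamma^H$. A deviation is *external* if it is constant, and *internal* if it moves only one policy. An unrestricted deviation is a *swap*.

**Definition 2.** The *learning time* $T_{\rm pub}(\varepsilon)$ is the least $T_0$ with the following property. For every choice of actions, observations, reward function, representation and at most $K$ policies, some public agent has $\rho_T(\phi)\le\varepsilon$ for all $T\ge T_0$, all environments and all swaps. We define $T_{\rm priv}(\varepsilon)\le T_{\rm pub}(\varepsilon)$ in the same way.

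At $\gamma=0$ this is an adversarial bandit problem, and polynomially many steps suffice (Blum and Mansour, 2007).

## 3 The Time Needed to Control All Deviations

All proofs are in the Appendix.

### 3.1 Agents as Imitators of Their Own Deviations

We begin with an upper bound. The agent redraws its policy at random *ticks*, which occur independently with probability $q$. In the public version, $q=1$ and the agent's *record* is the history. In the private version, the record also lists the tick indicators $\xi_t$ and the policies $I_t$.

Fix a set $\Phi$ of deviations. At each tick $s$, the agent imagines a *challenger* $(\chi,s)$ taking control, for every $\chi\in\Phi\cup\{0\}$.

- Challenger $(0,s)$ draws a uniform policy at every tick.
- Challenger $(\phi,s)$ runs a copy of the agent from the record at time $s-1$ and executes $\phi$ of the copy's policy. The copy receives a fresh tick coin at step $s$ and the real tick coins afterwards.

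A challenger changes policy only at ticks. It therefore produces a record in the agent's format, with its executed policy as $I_t$. Let $\mu^\chi_{s,t}$ be the law of its policy at tick $t$, given the record so far. Let $L^\chi_{s,t}$ be the likelihood ratio of steps $s,\dots,t$ of the record, challenger against agent, with $L^\chi_{s,s-1}=1$.

> **Algorithm 1: Imitating the challengers**
>
> **Input:** $\Phi$, accuracy $\varepsilon$, tick probability $q$, integer $J$, arbitrary initial policy $I_0$.
>
> Set $k=\lceil\tau\ln(1/\varepsilon)\rceil$, $\Gamma=\min\{|\Phi|,K^J\}$ and $G=2k\Gamma/(q\varepsilon)$. Write
> $$\omega_{s,t}=\frac{1-\gamma}{q}\,\xi_s\gamma^{t-s},\qquad g_s(\phi)=\sum_{t=s}^{s+k-1}\omega_{s,t}L^\phi_{s,t}R_t\,\mathbf 1[\xi_s+\dots+\xi_t\le J].$$
> For $t=1,2,\dots$:
>
> 1. Define $v_t\in\Delta(\Phi)$ by $v_t(\phi)\propto\prod_{s<t,\ s\equiv t\ (\mathrm{mod}\ k)}(1+\varepsilon g_s(\phi)/G)$.
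> 2. Set $w_t=(1-\varepsilon)v_t+\frac\varepsilon2\mathrm{Unif}(\Phi)+\frac\varepsilon2\delta_0$.
> 3. Toss $\xi_t\sim\mathrm{Bernoulli}(q)$. If $\xi_t=0$, keep $I_t=I_{t-1}$. Otherwise draw $I_t$ from
> $$p_t\propto\sum_{s\le t}\sum_\chi\omega_{s,t}\,w_s(\chi)\,L^\chi_{s,t-1}\,\mu^\chi_{s,t}.\tag{1}$$
> 4. Act according to $I_t$.

Equation (1) is a fixed-point equation, because the challengers contain copies of the agent. Playing a fixed point of weighted deviations follows Blum and Mansour (2007) and Gordon et al. (2008). Renewing a choice at rate $1-\gamma$ appears in Xu et al. (2024), and the discounted likelihood ratios resemble the follow-on trace of Sutton et al. (2016). Interleaving $k$ learners to handle delay is due to Weinberger and Ordentlich (2002).

**Theorem 1 (Upper bounds).** *Let $0<\varepsilon\le1/3$. There is an agent with $\rho_T(\phi)\le6\varepsilon$ in every environment, for every $\phi\in\Phi$ and every*

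$$T\ge 2\tau k^2\varepsilon^{-3}\ln(3|\Phi|)\,\min\{|\Phi|,K^J\}.$$

*The agent can be (a) public, with $J=k$, or (b) private, with $J=\lceil12\varepsilon^{-2}\ln(1/\varepsilon)\rceil$.*

In particular, external and internal deviations take time polynomial in $K$, $\tau$ and $1/\varepsilon$.

### 3.2 Swaps as Passwords

No polynomial guarantee is possible for all swaps, whatever memory the agent has.

**Theorem 2 (A lower bound for all agents).** *Let $\gamma\in(0,1)$ and $a=\gamma/(1024\tau^3)$. For all integers $r\ge1$ and $B\ge2$, there are $2r(B+1)$ policies and a finite family of finite MDPs with the following property. For every private agent and every $T\ge a^{-r}$, some MDP in the family and some swap give*

$$\rho_T(\phi)\ge a^r-2(T+\tau)B^{-r}.$$

**Corollary 1.** *Fix $\gamma\in(0,1)$. For all sufficiently small $\varepsilon$ and all $K\ge\ln^3(1/\varepsilon)$, both $T_{\rm priv}(\varepsilon)$ and $T_{\rm pub}(\varepsilon)$ are $K^{\Theta(\log(1/\varepsilon))}$. The constants depend only on $\gamma$.*

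### 3.3 Private Memory as a Resource

At constant accuracy, Theorem 1(b) gives private agents a learning time of at most $\tau^3K^{O(1)}$. Public agents can instead have almost the largest possible regret for exponentially long.

**Theorem 3 (Nearly maximal regret).** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the following holds. Let $N\ge2$, let $\Pi$ consist of the $K=2N$ constant policies on $2N$ actions, and let $\tau\ge C_\delta N^2\ln N$. For every public agent and every $T$, some deterministic environment and some swap give*

$$\rho_T(\phi)\ge1-\delta-C_\delta N(1+T/\tau)\,2^{-N}.$$

For a smaller constant regret, we can locate the exponent for all large $K$ and $\tau$.

**Theorem 4 (The public learning time).** *There is an absolute constant $c>0$ such that, whenever $m=\min\{K,\tau\}\ge1/c$,*

$$\tau\,(2K/m)^{cm}\le T_{\rm pub}(c)\le\tau^3K^{O(m)}.$$

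*In particular, $T_{\rm pub}(c)=K^{\Theta(\tau)}$ for $1/c\le\tau\le K^{0.99}$.*

**Corollary 2.** *Fix $\delta\in(0,1)$. For large $N$, take the policies of Theorem 3, $\tau=N^3$ and $T=\lceil2^{N/2}\rceil$.*

*(a) There are a private agent and a public agent that induce the same distribution over histories in every environment. The first has $\rho_T(\phi)\le\delta$ for every environment and swap. The second has $\rho_T(\phi)\ge1-\delta$ for some environment and swap.*

*(b) Some public agent has all external and internal regrets at most $6\cdot2^{-N/7}$ in every environment, yet has swap regret at least $1-\delta$ in some environment.*

## 4 Discussion

We consider three objections.

**An evaluation measure should depend only on behaviour.** External deviation regret does, because a constant deviation ignores the agent. Corollary 2(a) shows that swap deviation regret does not. A public agent learns what it chose only by looking at what it did, so a deviation also rewrites its memory of its own decisions. A reported swap regret should therefore say what the agent remembers under the deviation.

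**Changing one policy at a time should be enough.** In a repeated game, the regret for a swap is a sum of at most $K$ internal regrets. Corollary 2(b) rules out any such bound here, even with a factor polynomial in $K$ and $\tau$.

**The hard environments know the agent.** Those in Theorems 3 and 4 use the learning rule, though never its coin tosses. A guarantee for every history process has to cover them. The family in Theorem 2 is fixed before the agent is chosen, and its members remember only the last $r$ actions.

## 5 Conclusion and Future Work

In a history process, controlling all swaps is superpolynomially harder than controlling external and internal deviations. At long horizons, the difficulty also depends exponentially on how a behaviour is implemented.

Some gaps remain. The exponents in Theorem 4 differ by up to a factor $O(\log K)$ when $\tau$ is close to or above $K$, and our constant $c$ is very small. We have not determined $T_{\rm priv}$ when $\tau$ and $1/\varepsilon$ grow together. Finally, Theorem 1 bounds the experience needed, and we make no claim that Algorithm 1 is computationally efficient.

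## Appendix

New notation is local to each part. Exchanging the order of summation shows that every sequence $f_t\in[0,1]$ satisfies

$$\Big|\sum_{s\le T}(1-\gamma)\sum_{t\ge s}\gamma^{t-s}f_t-\sum_{t\le T}f_t\Big|\le\tau.\tag{2}$$

Each lower bound hides a combination lock, a standard device in reinforcement learning (see, e.g., Krishnamurthy et al., 2016). The work lies in forcing the agent to act so that a swap opens the lock.

### A. Proof of Theorem 1

For (a), use the public version. If $\tau\le\varepsilon^{-2}$, then (a) implies (b). Otherwise use the private version with $q=1/(\tau\varepsilon^2)$. In both versions $1/q\le\tau$.

**The agent is well defined.** Suppose it is defined before step $t$. There are finitely many records of length $t-1$. On those that it cannot produce in any environment, let $p_t$ be uniform.

On the other records, the weights in (1) are already determined. So is each challenger's posterior over the record of its copy, whenever that challenger has positive weight. This posterior does not depend on the environment, whose factors cancel in Bayes' rule.

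Each $\mu^\chi_{s,t}$ is therefore an affine function of the table that lists $p_t$ for all records. Brouwer's theorem gives a table satisfying (1). Challenger $(0,t)$ has positive weight at a tick $t$, so $p_t$ has full support and all likelihood ratios exist.

**The total weight is conserved.** Put $\kappa_t(\pi)=\pi(A_t\mid S(h_{t-1}))$ in the public version and $\kappa_t(\pi)=\mathbf 1[\pi=I_t]$ in the private version. The likelihood ratios are unchanged between ticks. At a tick,

$$L^\chi_{s,t}=L^\chi_{s,t-1}\,\frac{\langle\mu^\chi_{s,t},\kappa_t\rangle}{\langle p_t,\kappa_t\rangle}.$$

By (1), the weighted average of these multipliers is exactly $1$. Hence $W_t=\sum_{s\le t}\omega_{s,t}\sum_\chi w_s(\chi)L^\chi_{s,t}$ satisfies

$$W_t=\gamma W_{t-1}+(1-\gamma)\xi_t/q,\qquad W_0=0.$$

It follows that

$$W_t\le1/q,\qquad \mathbb EW_t\le1,\qquad \mathrm{Var}\,W_t\le\frac{1-q}{q\tau}\le\varepsilon^2.\tag{3}$$

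**The gains are bounded and nearly unbiased.** By (3), $\omega_{s,t}L^\phi_{s,t}\le2|\Phi|/(q\varepsilon)$ and $\omega_{s,t}L^0_{s,t}\le2/(q\varepsilon)$. Any distribution on $\Pi$ is at most $K$ times the uniform one. Thus $L^\phi_{s,t}\le K^JL^0_{s,t}$ when $[s,t]$ contains at most $J$ ticks. Together these give $0\le g_s(\phi)\le G$.

The copy inside challenger $(\phi,s)$ receives independent Bernoulli$(q)$ coins. The challenger's rewards therefore have exactly the law of the deviation started at $s$. The factor $\xi_s/q$ compensates for requiring a tick at $s$, so a change of measure gives

$$\mathbb Eg_s(\phi)\ge V^\phi_s-\gamma^k-\mathbb P(\mathrm{Bin}(k-1,q)\ge J)\ge V_s^\phi-2\varepsilon.$$

The binomial probability is zero in the public version. In the private version $J\ge6kq$, so it is at most $\binom kJq^J\le2^{-J}\le\varepsilon$.

**Combining the estimates.** Apply $(1-\varepsilon)x\le\ln(1+x)\le x$, valid on $[0,\varepsilon]$, to the normalizing constant of $v_t$ in each residue class modulo $k$. This gives the usual multiplicative-weights bound

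$$(1-\varepsilon)\sum_{s\le T}g_s(\phi)\le\sum_{s\le T}\langle v_s,g_s\rangle+\frac{kG\ln|\Phi|}{\varepsilon}.$$

Since $w_s\ge(1-\varepsilon)v_s$, we also have

$$(1-\varepsilon)\sum_{s\le T}\langle v_s,g_s\rangle\le\sum_{t<T+k}W_tR_t.$$

By (3) and Cauchy–Schwarz, $\mathbb E[W_tR_t]\le\min\{1,\mathbb ER_t+\varepsilon\}$. Taking expectations and using (2), we obtain

$$\rho_T(\phi)\le5\varepsilon+\frac{k+\tau+kG\ln|\Phi|/\varepsilon}{T}\le5\varepsilon+\frac{2\tau k^2\Gamma\ln(3|\Phi|)}{\varepsilon^2T}.\qquad\blacksquare$$

### B. Proof of Theorem 2

**The policies.** An action is a triple $(v,b,z)\in[2r]\times[B]\times\{0,1\}$, whose parts we call the vertex, label and mark. There are two kinds of policy, and both ignore the state.

- The *plain* policy $\pi_v$ plays vertex $v$, a uniform label and mark $1$.
- The *labelled* policy $\pi_{v,b}$ plays vertex $v$, label $b$ and a uniform mark.

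**The environments.** Let $E_{\ell,t}$ indicate that $t\ge\ell$ and the last $\ell$ actions have distinct vertices, with $E_{0,t}=1$. Set

$$\beta_\ell=\frac{(2\tau)^{\ell-r}}{4r},\qquad\theta=\frac1{8\tau}\Big(\frac\gamma{4\tau}\Big)^r,\qquad f_t=\frac{z_t}2+\sum_{\ell=1}^r\beta_\ell E_{\ell,t}\in[0,1].$$

For $x\in[B]^{2r}$, the lock *opens* at time $t$ if $E_{r,t}=1$ and each of the last $r$ actions satisfies $b=x_v$. In $e_x$, the observation is a Bernoulli reward with mean $\theta f_t+\frac12\mathbf 1[\text{the lock opens at }t]$. This is a finite MDP whose state is the last $r$ actions. Let $e_\varnothing$ omit the lock term.

Draw $x$ uniformly. Runs in $e_x$ and $e_\varnothing$ can be coupled to agree up to and including the action that first opens the lock. The agent's run in $e_\varnothing$ is independent of $x$, so the lock opens by time $t$ with probability at most $tB^{-r}$.

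Put $\zeta=(T+\tau)B^{-r}$. For $s\le T$, replacing $e_x$ by $e_\varnothing$ changes $V_s$ by at most $\zeta$, on average over $x$. The same holds for the expectation of any $[0,1]$-valued function of the first $T$ steps.

Let $Z_t$ be the event that the last $r$ policies *drawn* are distinct plain policies. Define three averages over $t\le T$ in $e_\varnothing$:

- $F_\ell$ is the average of $\mathbb EE_{\ell,t}$;
- $u$ is the average probability of drawing a labelled policy;
- $\bar Z$ is the average of $\mathbb P(Z_t)$.

If $E_{r,t}=1$ and $Z_t$ fails, one of the last $r$ draws was labelled. Hence $F_r\le\bar Z+ru$.

**External deviations force $\bar Z$ to be large.** Consider the constant deviation to $\pi_v$, with $v$ uniform. Its marks are always $1$. For $\ell<r$, its first vertex differs from the previous $\ell$ vertices with probability at least $1/2$. Its normalized return from step $s$, given the past, is therefore at least

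$$\theta\Big(\frac12+\frac1{2\tau}\sum_{\ell=0}^{r-1}\beta_{\ell+1}E_{\ell,s-1}\Big)=\theta\Big(\frac12+\sum_{\ell=0}^{r-1}\beta_\ell E_{\ell,s-1}\Big).$$

By (2), the average of the agent's $V_s$ in $e_\varnothing$ is at most

$$\theta\Big(\frac12-\frac u4+\sum_{\ell=1}^r\beta_\ell F_\ell+\frac\tau T\Big).$$

Shifting $s-1$ to $s$ changes each time average by at most $1/T$, and the terms with $1\le\ell<r$ then cancel. The regret, averaged over $x$ and $v$, is at least

$$\theta\Big(\beta_0+\frac u4-\beta_rF_r-\frac{2\tau}T\Big)-2\zeta\ \ge\ \theta\Big(\beta_0-\beta_r\bar Z-\frac{2\tau}T\Big)-2\zeta.\tag{4}$$

**A swap exploits a large $\bar Z$.** Let $\phi_x$ send $\pi_v$ to $\pi_{v,x_v}$ and fix the labelled policies. Start it at step $s$ in $e_\varnothing$.

Consider any record through step $s+r-1$, including the agent's private data, that the agent can produce and that lies in $Z_{s+r-1}$. Without the deviation, its last $r$ actions contribute a factor $B^{-r}$ to its probability. With the deviation, averaged over $x$, they contribute $B^{-r}2^{-r}$, because the vertices are distinct. All other factors agree. When the deviation produces this record, the lock opens.

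The first opening thus falls in $[s,s+r-1]$ with probability at least $2^{-r}\mathbb P(Z_{s+r-1})-\zeta$. By the coupling, this also holds in $e_x$.

Since $Z_t$ is empty for $t<r$, the average of $\mathbb P(Z_{s+r-1})$ over $s\le T$ is at least $\bar Z$. The agent's own value is at most $\theta+\zeta$ on average over $x$. The regret for $\phi_x$, averaged over $x$, is therefore at least

$$\frac{(\gamma/2)^r}{2\tau}\bar Z-\theta-2\zeta.\tag{5}$$

**Combining the bounds.** The assumption $T\ge a^{-r}$ gives $2\tau/T\le\beta_0/4$. If $\bar Z\le\frac12(2\tau)^{-r}$, then (4) is at least $\theta\beta_0/4-2\zeta$. Otherwise (5) is at least $\theta-2\zeta$. Finally,

$$\theta\ge\frac{\theta\beta_0}4=\frac1{128r\tau}\Big(\frac\gamma{8\tau^2}\Big)^r\ge a^r.\qquad\blacksquare$$

**Proof of Corollary 1.** The upper bound is Theorem 1(a) with accuracy $\varepsilon/6$. For the lower bound, let $r$ be the largest integer with $a^r\ge2\varepsilon$. Take $B=\lfloor K/(2r)\rfloor-1$ and $T=\lceil K^{r/4}\rceil$. For small $\varepsilon$, the assumption on $K$ gives $B\ge\sqrt K$, $T\ge a^{-r}$ and

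$$2(T+\tau)B^{-r}\le4K^{-r/4}<a^{r+1}/2<\varepsilon.$$

Theorem 2 then gives regret above $\varepsilon$ at time $T$. $\blacksquare$

### C. Proof of Theorem 3

**The environments.** Write actions as vertex–label pairs $(v,b)\in\mathbb Z_N\times\{0,1\}$, and identify them with the constant policies. For $x\in\{0,1\}^N$, let

$$\phi_x(v,b)=(v+1,x_{v+1}).$$

For $u\in\mathbb Z_N$, let $d_u(v,b)\in\{0,\dots,N-1\}$ be the residue of $v-u$. Put

$$\eta=\delta/4,\qquad n=\lceil\eta\tau\rceil,\qquad M=\lceil\tau\ln(1/\eta)\rceil,\qquad\alpha=N\exp\!\big(-n/(2N^2)\big).$$

A *window* consists of $n$ consecutive steps. It *spells* $x$ if its set of actions is exactly $\{(v,x_v):v\in\mathbb Z_N\}$. It *raises an alarm* if, for some $u$,

$$\sum_{t\text{ in the window}}\big(d_u(A_t)-\langle\sigma(h_{t-1}),d_u\rangle\big)\ge n/2.$$

Because the agent is public, both events are functions of the history. The observation in $e_x$ is the reward. It is $1$ at time $t$ if a window ending in $(t-M,t]$ spells $x$ or raises an alarm, and $0$ otherwise. Environment $e_\varnothing$ pays only for alarms.

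**The deviation earns almost everything.** Apply $\phi_x$ from any history, and let $Y_t$ be the agent's draws during the next $n$ steps. By the Azuma–Hoeffding inequality, with probability at least $1-\alpha$,

$$\sum_t\big(d_u(Y_t)-\langle\sigma(h_{t-1}),d_u\rangle\big)>-n/2\quad\text{for every }u.$$

If every vertex is played in these steps, the window spells $x$. If vertex $u$ is never played, then $d_u(A_t)=d_u(Y_t)+1$ throughout, and the displayed event implies an alarm. Hence

$$V_s^{\phi_x}\ge(1-\alpha)\gamma^{n-1}(1-\gamma^M)\ge1-\alpha-2\eta.$$

**The agent earns almost nothing.** Without a deviation, each window raises an alarm with probability at most $\alpha$, again by Azuma–Hoeffding.

Consider the windows that spell some word and end within one block of $n$ consecutive steps. Among any three, the middle window lies in the union of the outer two. Each coordinate of the spelled word therefore changes at most once during the block, so the block yields at most $N+1$ words.

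Consequently, some $x$ is spelled by time $T+M$ in $e_\varnothing$ with probability at most

$$\beta=(N+1)\lceil(T+M)/n\rceil\,2^{-N}.$$

That probability is the same in $e_x$, since the environments agree until $x$ is spelled. In $e_x$, we thus have $V_s\le M\alpha+\beta+\eta$ for every $s\le T$.

**Combining the bounds.** We have shown that $\rho_T(\phi_x)\ge1-3\eta-(M+1)\alpha-\beta$. For large enough $C_\delta$, the assumption $\tau\ge C_\delta N^2\ln N$ gives $(M+1)\alpha\le\eta$, and also $\beta\le C_\delta N(1+T/\tau)2^{-N}$. $\blacksquare$

**Proof of Corollary 2.** For (a), take the agent of Theorem 1(b) for all swaps, with $\varepsilon=\delta/6$. Its guarantee applies after polynomially many steps in $N$. Let $\sigma(h)$ be the conditional law of its next action given the history $h$. This law does not depend on the environment, so $\sigma$ is a public agent with the same behaviour. Apply Theorem 3 to $\sigma$ with $\delta/2$.

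For (b), apply Theorem 1(a) to the $K^2$ external and internal deviations, with $\varepsilon=2^{-N/7}$. Its guarantee applies after $2^{3N/7}\mathrm{poly}(N)$ steps. Then apply Theorem 3 with $\delta/2$. $\blacksquare$

### D. Proof of Theorem 4

The upper bound is Theorem 1(a). For the lower bound, put $\varepsilon_0=2^{-30}$, $c=2^{-41}$ and

$$n=\lfloor\varepsilon_0m/8\rfloor\ge256,\qquad N=5n,\qquad B=\lfloor K/N\rfloor\ge2K/m.$$

Actions are vertex–label pairs in $\mathbb Z_N\times[B]$. For independent uniform $y\in\mathbb Z_N$ and $x\in[B]^N$, let

$$\phi_{y,x}(v,b)=(v+y,x_{v+y}).$$

We write $U$ for the uniform law on $\mathbb Z_N$ and $d(\mu,\mu')=1-\sum\sqrt{\mu\mu'}$ for the squared Hellinger distance. Recall that $\sqrt d$ is a metric, that $d$ is convex and obeys data processing, and that $d\le\mathrm{TV}\le\sqrt{2d}$. The next fact is a finite form of the Hellinger-process bounds (Jacod and Shiryaev, 2003).

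**Fact 1.** *Let $P,P'$ be laws on finite sequences, and let $\delta_t$ be the value of $d$ between their conditional laws at step $t$.*

*(i) If $\sum_t\delta_t\le\eta$ on every sequence, then $\mathrm{TV}(P,P')\le\sqrt{2\eta}$.*

*(ii) For $0<\eta\le1$, $\mathrm{TV}(P,P')\ge\frac\eta4P'(\sum_t\delta_t\ge\eta)$.*

*Proof.* Let $Q$ have conditional laws proportional to the geometric means of those of $P$ and $P'$, and arbitrary where $\delta_t=1$. Then $\sqrt{PP'}=Q\prod_t(1-\delta_t)$, so

$$d(P,P')=\mathbb E_Q\Big[1-\prod_t(1-\delta_t)\Big].$$

This gives (i). Also $Q\ge\min(P,P')$. With $E=\{\sum_t\delta_t\ge\eta\}$, we get $\mathrm{TV}\ge(1-\exp(-\eta))(P'(E)-\mathrm{TV})$, which gives (ii). $\square$

**Fact 2.** *If $\mathrm{TV}(\psi,U)\le1/8$, then $d(\mu,\psi*\mu)\ge2^{-10}d(\mu,U)$ for every law $\mu$ on $\mathbb Z_N$.*

*Proof.* We have $\psi\ge1/(2N)$ on at least $3N/4$ points, so $\psi*\psi\ge U/8$. Convexity gives $d(\psi*\psi*\mu,U)\le\frac78d(\mu,U)$. By the triangle inequality and data processing,

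$$\big(1-\sqrt{7/8}\big)\sqrt{d(\mu,U)}\le\sqrt{d(\mu,\psi*\psi*\mu)}\le2\sqrt{d(\mu,\psi*\mu)}.$$

Finally, $1-\sqrt{7/8}\ge1/16$. $\square$

**Lemma 1.** *Consider any rule that draws $n$ actions, each from a distribution determined by the actions played so far. Let $P$ be its law. Let $P_{y,x}$ be the law when every draw is passed through $\phi_{y,x}$, and let $\bar P=\mathbb E_{y,x}P_{y,x}$. Then either $\mathrm{TV}(P,\bar P)\ge\varepsilon_0$, or*

$$\bar P(\text{at least }n/2\text{ distinct vertices are played})\ge1/2.$$

*Proof.* Let $\mu_t$ be the vertex marginal of the rule at step $t$. Under $P_y=\mathbb E_xP_{y,x}$, the next vertex has law $\mu_t(\cdot-y)$. Its label is repeated if the vertex has appeared before, and is uniform otherwise. Let $P_*$ use this same label rule with independent uniform vertices. The value of $d$ between the conditional laws of $P_y$ and $P_*$ is $d(\mu_t,U)$.

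Let $\nu$ be the largest $t\in\{0,\dots,n\}$ with $\sum_{j\le t}d(\mu_j,U)\le2^{-15}$. This is a stopping time, because the first $t$ actions determine $\mu_{t+1}$. By Fact 1(i), the laws $P_y$ and $P_*$ stopped at $\nu$ are within $2^{-7}$ in total variation. By convexity, so are the stopped laws $\bar P$ and $P_*$.

Let $\psi_t$ be the posterior of $y$ after $t$ actions. By Bayes' rule, $\mathbb E_{\bar P}\mathrm{TV}(\psi_\nu,U)$ equals the average over $y$ of the total variation between the stopped laws $P_y$ and $\bar P$. It is therefore at most $2^{-6}$. The process $\mathrm{TV}(\psi_t,U)$ is a submartingale, so Doob's inequality gives

$$\bar P\Big(\max_{t\le\nu}\mathrm{TV}(\psi_t,U)>1/8\Big)\le1/8.$$

Suppose $\bar P(\nu<n)\ge1/4$. Then, with probability at least $1/8$, we have $\nu<n$ and Fact 2 applies to $\psi_{t-1}$ for all $t\le\nu+1$. The next-vertex laws under $P$ and $\bar P$ are $\mu_t$ and $\psi_{t-1}*\mu_t$. On this event, the values $\delta_t$ for $P$ and $\bar P$ thus sum to at least $2^{-10}\cdot2^{-15}$. Fact 1(ii) gives $\mathrm{TV}(P,\bar P)\ge2^{-30}$.

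Suppose instead that $\bar P(\nu<n)<1/4$. Under $P_*$, the expected number of steps that repeat a vertex is at most $n^2/(2N)=n/10$. By Markov's inequality, fewer than $n/2$ vertices appear with $P_*$-probability at most $1/5$. Under $\bar P$, that probability is at most $1/4+2^{-7}+1/5<1/2$. $\square$

**The environments.** Each observation carries a binary reward and announces the next state, which is *idle* or *active*. The initial state is idle. There is one policy for each of the $NB\le K$ actions. It plays that action in the active state, and all policies play the same fixed action in the idle state. The maps $\phi_{y,x}$ act on policies through this identification.

Time is divided into periods of length $D=M+n$, where $M=\lceil24\tau\rceil$, so $24\tau\le D\le25\tau$. Each period has $M$ idle steps followed by a *trial* of $n$ active steps. If a trial *passes*, the next $M$ idle steps pay $1$. All other rewards are $0$.

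Observations during a trial are fixed in advance. At each history that begins a trial, the public agent therefore defines a rule as in Lemma 1. Environment $e_x$ judges the trial as follows.

- If $\mathrm{TV}(P,\bar P)\ge\varepsilon_0$, the trial passes when its action sequence is more likely under $\bar P$ than under $P$.
- Otherwise, it passes when at least $n/2$ distinct vertices appear and all labels agree with $x$.

In $e_\varnothing$, trials of the second kind never pass.

**The gain in one trial.** Fix the history at the start of a trial. The difference $P_{y,x}(\text{pass})-P(\text{pass})$ has mean at least $\varepsilon_0$ over $(y,x)$. For the first kind of trial, this mean is $\mathrm{TV}(P,\bar P)$. For the second, Lemma 1 makes it at least $1/2-B^{-n/2}$.

In $e_\varnothing$, the history before trial $j$ is independent of $(y,x)$. It can be coupled to the history in $e_x$ with failure probability at most $jB^{-n/2}$, averaged over $x$. The mean difference $\Delta_j$ for trial $j$ in $e_x$ therefore satisfies

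$$\Delta_j\ge\varepsilon_0-2jB^{-n/2}.$$

Take $T=\lfloor\varepsilon_0\tau B^{n/2}\rfloor\ge D$. Every period that meets $[1,T]$ has $j\le2T/D$, and hence $\Delta_j\ge3\varepsilon_0/4$.

**Summing over starting times.** A deviation started at an idle step $s$ of period $j$ changes nothing before trial $j$, and changes no reward through step $jD$. Since $2\gamma^M\le\varepsilon_0/4$,

$$\mathbb E_{y,x}\big[V_s^{\phi_{y,x}}-V_s\big]\ge\gamma^{jD+1-s}\big((1-\gamma^M)\Delta_j-\gamma^M\big)\ge\gamma^{jD+1-s}\varepsilon_0/2.$$

Over the idle steps of one period, these discounts sum to $\gamma^{n+1}\tau(1-\gamma^M)\ge\tau/2$. The active starting times contribute at least $-n\ge-\varepsilon_0\tau/8$. Each full period thus contributes at least $\varepsilon_0\tau/8$. A final partial period contributes at least $0$, because its idle steps come first.

There are at least $T/(50\tau)$ full periods, so some $(y,x)$ has $\rho_T(\phi_{y,x})\ge\varepsilon_0/400>c$ in $e_x$. It follows that

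$$T_{\rm pub}(c)\ge\varepsilon_0\tau B^{n/2}\ge\tau B^{n/4}\ge\tau(2K/m)^{cm}.\qquad\blacksquare$$
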